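# Algebraic Spectra and Partial Persistence of Excitation in RKHS Embedded Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which kernels allow the partial persistence of excitation (PE) conditions of Guo, Paruchuri and Kurdila to hold. We consider continuous stationary kernels on $\mathbb R^d$, $d\ge2$. The unknown nonlinearity of the plant lies in the associated reproducing kernel Hilbert space (RKHS), and the plant has a known real-analytic input or none. Suppose that the partially PE points of one trajectory form a set of positive Lebesgue measure. We prove that the Zariski closure of the spectrum of the kernel then has dimension at most one and is hypoelliptic. A converse is proved under the additional assumption that this closure stays within bounded distance of finitely many lines. In that case one periodic input, acting on all state equations, excites every point of a prescribed ball, for all initial states and all nonlinearities below a prescribed norm. The function estimate then converges uniformly on the ball. In particular, the nonconstant radial kernels for which a set of positive measure can be excited are exactly the finite sums of Bessel kernels in the plane.

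## I. Introduction

The RKHS embedding method estimates an unknown function in an ordinary differential equation without fixing a finite family of regressors [1], [2]. The model problem considered here is

$$\dot x(t)=Ax(t)+Bf(x(t))+r(t),\tag{1}$$

with state in $X=\mathbb R^d$, $d\ge2$. The Hurwitz matrix $A$, the vector $B\ne0$ and the input $r(t)\in\mathbb R^d$ are known, while $f$ is an unknown element of an RKHS $\mathcal H_X$. The plant of [1] is the case $r=0$.

Guo, Paruchuri and Kurdila [1] prove convergence of the function estimate on sets that are *partially* persistently excited. Their definition has an unusual feature. Only a subspace is to be excited, but the inequality is tested on every function in $\mathcal H_X$. The definition therefore constrains the kernel as well as the trajectory. We ask what this constraint is: **for which kernels can a trajectory excite all the points of a region?** For stationary kernels the answer turns out to be algebraic.

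### A. Historical Background

In finite dimensions, PE is equivalent to uniform asymptotic stability of the error equations under standard regularity assumptions [3]. For linear plants it is obtained from inputs with enough spectral lines [4]. For finitely many kernel centers, it follows from regular visits to neighborhoods of the centers [5], [6]. These last results test only functions in the span of the chosen centers. When $f$ lies outside that span, they give an ultimate bound on the error [6].

Two restrictions on PE sets in an infinite-dimensional RKHS are known. If the space contains enough bump functions, a PE set lies in the positive limit set of the trajectory [7]. Also, a PE subspace is finite dimensional, because the excitation operator is compact [8]. Neither result decides whether the conditions of [1] can hold for a given kernel. We know of no earlier result that does so for a general class of infinite-dimensional spaces.

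### B. Recovery of Functions from Their Values on Curves

An excited point is a bounded point evaluation for a measure carried by an arc of the trajectory. For analytic polynomials in the plane this is a classical subject [9]. Hayman and Korenblum [10] studied the determination of polyharmonic functions by their values on several concentric spheres. Functions with spectrum on a given curve, observed on another set, appear in the theory of Heisenberg uniqueness pairs [11] and in recent Ingham inequalities along curves [12]. In these works the equation or the spectrum is prescribed. Here the existence of an algebraic equation for the spectrum is the conclusion.

The proofs borrow several ideas. The construction of a small auxiliary function by counting dimensions comes from transcendence theory [13]. The choice of a slice that avoids a small set follows Shiffman [14], the subharmonicity of Vandermonde products over fibers follows Yamaguchi [15], and the final Liouville argument follows Rudin [16]. The converse uses integral operators of Bergman–Vekua type [17] and the usual compactness argument for removing a lower-order term.

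### C. Contributions

Let $V\subset\mathbb C^d$ be the Zariski closure of the spectrum of a continuous stationary kernel.

1. If $f\in\mathcal H_X$, the input is real analytic, and the excited points have positive measure, then $\dim V\le1$ and $V$ is hypoelliptic (Theorem 1). No smoothness of the kernel is assumed.
2. If $V$ is hypoelliptic and lies within bounded distance of finitely many lines, then a trigonometric polynomial input excites any prescribed ball, in the stronger of the two senses of [1] (Theorem 2). The curve $V$ may be reducible or singular, and of any degree.
3. These results settle the question for radial kernels (Corollary 2). They also give strictly positive definite kernels, in every dimension $d\geq2$, for which the hypothesis of the convergence theorem of [1] can be met.

Section II reviews stationary kernels and Section III states the problem. Sections IV and V prove the two theorems. Section VI discusses the choice of kernel.

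## II. Review of Stationary Kernels

### A. Notations

On $\mathbb C^d$, the product $\xi\cdot x=\sum_j\xi_jx_j$ is bilinear and $|\cdot|$ is the Hermitian norm. The closed ball of radius $R$ about the origin of $\mathbb R^d$ is $\mathbb B_R$. For a polynomial $Q$, we write $\|Q\|$ for the sum of the moduli of its coefficients. This norm is submultiplicative. Constants denoted by $C$ may change from line to line.

### B. The Spectrum of a Kernel

By Bochner's theorem, a nonzero, real, continuous, stationary kernel has the form

$$\mathfrak K(x,y)=\int_{\mathbb R^d}e^{i\xi\cdot(x-y)}\,d\sigma(\xi),$$

where $\sigma$ is a finite symmetric positive measure [18]. We put $\bar k^2=\sigma(\mathbb R^d)$ and call $\Lambda=\operatorname{supp}\sigma$ the *spectrum*. The complexification of $\mathcal H_X$ consists of the functions $\int e^{i\xi\cdot x}\phi(\xi)\,d\sigma$, with norm $\|\phi\|_{L^2(\sigma)}$. The space is translation invariant, and it has the following two properties.

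**(K1)** A compactly supported measure annihilates $\mathcal H_X$ if and only if it annihilates $e^{i\xi\cdot x}$ for every $\xi\in\Lambda$.

**(K2)** If $\Lambda\subset\mathbb B_a$, each $g\in\mathcal H_X$ is entire, with $|g(z)|\le\bar k\|g\|_{\mathcal H_X}e^{a|\operatorname{Im}z|}$. It is a locally uniform limit of linear combinations of the $e^{i\xi\cdot x}$, $\xi\in\Lambda$.

Let $V$ be the smallest complex algebraic subset of $\mathbb C^d$ containing $\Lambda$.

**Definition 1.** A set $Z\subset\mathbb C^d$ is *hypoelliptic* if every sequence in $Z$ with bounded imaginary parts is bounded. It is *asymptotically linear* if it lies within bounded distance of a finite union of complex lines through the origin.

The first condition is Hörmander's condition on the zeros of a hypoelliptic symbol [19]. For closed $Z$ it makes $Z\cap\mathbb R^d$ compact. An algebraic curve satisfies the second condition when each of its branches at infinity has an asymptote. This is the case whenever the curve meets the hyperplane at infinity transversally.

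### C. Facts from Complex Analysis

We use the following standard properties of analytic sets [20].

- The common zeros of any family of entire functions form an analytic set, whose irreducible components are locally finite and path connected.
- A compact analytic subset of an open set in $\mathbb C^d$ is finite.
- A proper holomorphic map from an analytic curve in such an open set to a disc is a finite branched covering.
- The analytic components of an algebraic set are algebraic.

A compact set $E\subset\mathbb R^d$ of positive measure is not pluripolar, so the two-constants theorem applies to it [21]. For balls $U'\Subset U\subset\mathbb C^d$ containing $E$, there is $\vartheta\in(0,1)$ such that every entire $g$ satisfies

$$\sup_{U'}|g|\le\Big(\sup_E|g|\Big)^{\vartheta}\Big(\sup_U|g|\Big)^{1-\vartheta}.\tag{2}$$

Finally, suppose that a connected subset of $\mathbb C$ has two points at distance at least $\rho$. For each $q\ge1$ it contains points $s_0,\dots,s_q$ with $|s_j-s_0|=j\rho/q$. These satisfy

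$$\prod_{j\ne k}|s_k-s_j|\ge\Big(\frac\rho q\Big)^qk!\,(q-k)!\ge\Big(\frac{\rho}{2e}\Big)^q,\qquad 0\le k\le q.\tag{3}$$

## III. Problem Statement

### A. The Estimator

With the known input included, the estimator of [1], [2] is

$$\dot{\hat x}=A\hat x+B\hat f(t,x(t))+r,\qquad \dot{\hat f}=\mu\,\mathfrak K(\cdot,x(t))\,B^TP(x-\hat x).$$

Here $\mu>0$, and $P$ is positive definite with $A^TP+PA$ negative definite. The errors $\tilde x=x-\hat x$ and $\tilde f=f-\hat f$ obey the same equations as in [1]:

$$\dot{\tilde x}=A\tilde x+B\tilde f(t,x(t)),\qquad \dot{\tilde f}=-\mu\,\mathfrak K(\cdot,x(t))\,B^TP\tilde x.\tag{4}$$

The Lyapunov argument in [1] gives $\tilde x(t)\to0$ without any excitation hypothesis.

### B. Partial PE and Excited Points

Let $\mathbf P_\Omega$ be the orthogonal projection onto $\mathcal H_\Omega=\overline{\operatorname{span}}\{\mathfrak K(\cdot,y):y\in\Omega\}$.

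**Definition 2** ([1])**.** A set $\Omega$ is *PE.1* for a trajectory $x$ if there are $T_0,\Delta,\delta,\gamma_1>0$ such that

$$\max_{s\in[t,t+\Delta]}\Big|\int_s^{s+\delta}g(x(\tau))\,d\tau\Big|\ge\gamma_1\|\mathbf P_\Omega g\|_{\mathcal H_X}\qquad(t\ge T_0,\ g\in\mathcal H_X).$$

It is *PE.2* if there are $T_0,\Delta,\gamma_2>0$ such that

$$\int_t^{t+\Delta}g(x(\tau))^2\,d\tau\ge\gamma_2\|\mathbf P_\Omega g\|^2_{\mathcal H_X}\qquad(t\ge T_0,\ g\in\mathcal H_X).$$

PE.1 implies PE.2 [1]. We call $y$ *excited* if $\{y\}$ is PE.2, and write $\operatorname{Exc}(x)$ for the set of excited points. The constants may depend on $y$.

For $y\in\Omega$ we have $|g(y)|\le\bar k\|\mathbf P_\Omega g\|_{\mathcal H_X}$. For finite $\Omega$, equivalence of norms on $\mathcal H_\Omega$ gives

$$\|\mathbf P_\Omega g\|_{\mathcal H_X}\le C_\Omega\max_\Omega|g|.\tag{5}$$

Hence $\operatorname{Exc}(x)$ is the union of all PE.2 sets, and each of its finite subsets is PE.2. The problem is to decide when $\operatorname{Exc}(x)$ can have positive measure.

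## IV. Necessity of an Algebraic Spectrum

**Theorem 1.** *Let $\mathfrak K$ be a continuous stationary kernel, let $f\in\mathcal H_X$, and let $r$ be real analytic, possibly zero. Suppose that $\operatorname{Exc}(x)$ has positive Lebesgue measure for some solution $x$ of (1) on $[0,\infty)$. Then $\dim V\le1$ and $V$ is hypoelliptic.*

The idea is that an analytic arc can distinguish only $O(N)$ exponentials with frequencies of size $N$. We show that a transcendental curve of frequencies, or a set of higher dimension, supplies more than this.

### A. Complex Frequencies

The set $\operatorname{Exc}(x)$ is the union of the compact sets

$$E_k=\big\{y\in\mathbb B_k:\ |g(y)|\le k\|g\circ x\|_{L^2(t,t+k)}\ \text{ for all }t\ge k,\ g\in\mathcal H_X\big\}.$$

Fix $k$ such that $E=E_k$ has positive measure, and let $I=[k,2k]$. By the Riesz theorem, each $y\in E$ has a weight $w_y$ with $\|w_y\|_{L^2(I)}\le k$ and $g(y)=\int_Iw_y\,g(x(t))\,dt$ on $\mathcal H_X$. Define

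$$Z=\Big\{\xi\in\mathbb C^d:\ e^{i\xi\cdot y}=\int_Iw_y(t)e^{i\xi\cdot x(t)}dt\ \text{ for all }y\in E\Big\}.\tag{6}$$

This is an analytic set, and it contains $\Lambda$ by (K1).

**Lemma 1.** *The set $Z$ is hypoelliptic.*

*Proof.* Otherwise there are $\xi_j=u_j+iv_j\in Z$ with $|u_j|\to\infty$ and $v_j$ convergent. The functions $e^{i\xi_j\cdot x(t)}$ are bounded in $L^2(I)$, so we may assume that they converge weakly. By (6), $e^{iu_j\cdot y}$ then converges for every $y\in E$, to a function $\phi$ of modulus one. Dominated convergence shows that $\int_Ee^{iu_j\cdot y}\overline{\phi(y)}\,dy$ tends to the measure of $E$. The Riemann–Lebesgue lemma shows that it tends to zero, a contradiction. ∎

Thus $\Lambda$ is compact and $f$ is entire. Consequently $x$ is real analytic near $I$.

**Lemma 2.** *For each $M>0$ there is $L(M)$ with the following property. Let $N\ge1$ and $n\ge L(M)N$ be integers, and let $z_1,\dots,z_n\in N^{-1}Z$ satisfy $|z_j|\le2$. Then there are $c_j\in\mathbb C$ with $\sum|c_j|=1$ such that*

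$$\Big|\sum_jc_jQ(z_j)e^{Nz_j\cdot a}\Big|\le e^{-MN}\|Q\|\tag{7}$$

*for all $a\in\mathbb C^d$ with $|a|\le1$ and all polynomials $Q$ of degree at most $N$.*

*Proof.* Put $g(y)=\sum c_je^{iNz_j\cdot y}$. Choose $c$ with $\sum|c_j|=1$ so that the first $n-1$ Chebyshev coefficients of $g\circ x$ on $I$ vanish. The trajectory extends to a bounded holomorphic function inside a fixed Bernstein ellipse, and $|g\circ x|\le e^{CN}$ there. Hence $\sup_I|g\circ x|\le Ce^{CN-\beta_0n}$ for a fixed $\beta_0>0$.

By (6), a bound of the same form holds on $E$. By (2), we obtain $|g|\le e^{-MN}$ on the complex ball of radius $1+\sqrt d$ once $n/N$ is large enough. Now apply Cauchy's inequalities on the unit polydisc centered at $-ia$. Since $\alpha!\le N^{|\alpha|}$ for $|\alpha|\le N$, this gives (7) for monomials, and hence for all $Q$. ∎

### B. A Packing Bound

Let $Y$ be an irreducible component of $Z$ of positive dimension. It is path connected and unbounded.

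**Lemma 3.** *There is $L_1$ such that, for each $\eta\in(0,1)$ and all $N\ge N_0(\eta)$, every $\eta$-separated subset of $N^{-1}Y\cap\{|z|\le1\}$ has at most $L_1\eta^{-2}$ points.*

*Proof.* Put $C_d=24e\sqrt d$. Choose $\beta\in(0,1)$ such that $\beta\log(C_dt)\le t^2/4$ for all $t\ge3/4$. Let $a_1,\dots,a_m$ be an $\eta$-separated subset, and set $q=\lfloor\beta\eta^2N\rfloor$.

The set $N^{-1}Y$ contains a path from $a_i$ to the sphere $|z-a_i|=\eta/4$ that stays in the enclosed ball. Along this path some coordinate changes by at least $\eta/(4\sqrt d)$. Applying (3) to that coordinate selects a cluster of $q+1$ points on the path. Altogether we obtain $n=m(q+1)$ points $z_j$, and

$$m\beta\eta^2N\le n\le(3/\eta)^{2d}(N+1).$$

Suppose that $m\beta\eta^2\ge L(1)$, and take $c$ from Lemma 2 with $M=1$. Let $j_0$ maximize $b_j=|c_j|e^{N|z_j|^2/2}$, so that $b_{j_0}\ge1/n$. Let $a$ be the center of its cluster. Let $Q$ be the Lagrange polynomial of degree $q$, in the coordinate chosen for that cluster, that equals $1$ at $z_{j_0}$ and vanishes on the rest of the cluster. By (3) and the choice of $\beta$,

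$$\|Q\|\le(C_d/\eta)^q\le e^{N/4}.$$

At a point $z_j$ of another cluster we have $|z_j-a|\ge3\eta/4$, and in the same way

$$|Q(z_j)|\le\big(C_d|z_j-a|/\eta\big)^q\le e^{N|z_j-a|^2/4}.$$

Moreover,

$$|c_je^{Nz_j\cdot\bar a}|=b_j\,e^{N|a|^2/2}\,e^{-N|z_j-a|^2/2}.$$

We apply (7) with $\bar a$ and isolate the term $j_0$. This gives

$$\frac1n\Big(e^{-N\eta^2/32}-n\,e^{-9N\eta^2/64}\Big)\le e^{-3N/4},$$

which is false for large $N$. Hence we may take $L_1=L(1)/\beta$. ∎

**Lemma 4.** *There are a unit vector $\ell\in\mathbb C^d$, numbers $\eta>0$ and $\rho\in[\frac12,\frac34]$, and an infinite set $\mathcal N$ of positive integers such that, for $N\in\mathcal N$, no point of $N^{-1}Y$ satisfies both $|\ell\cdot z|\le\eta$ and $|z|=\rho$.*

*Proof.* Let $\eta<1/16$. For large $N$, Lemma 3 covers $N^{-1}Y\cap\{|z|\le1\}$ by at most $L_1\eta^{-2}$ balls of radius $\eta$. Choose $\ell$ on the unit sphere and $\rho\in[\frac12,\frac34]$ uniformly and independently. For a given center $a$, the event

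$$|\ell\cdot a|\le3\eta,\qquad \big||a|-\rho\big|\le3\eta$$

requires $|a|\ge1/4$, and so has probability at most $C\eta^3$.

Fix $\eta$ with $CL_1\eta<1$. Some pair $(\ell_N,\rho_N)$ then avoids all these events. Hence no point of $N^{-1}Y$ has both $|\ell_N\cdot z|\le2\eta$ and $||z|-\rho_N|\le2\eta$. It remains to pass to a convergent subsequence of these pairs. ∎

### C. Proof of Theorem 1

Write $\pi(\xi)=\ell\cdot\xi$. For large $N\in\mathcal N$, Lemma 4 shows that $\pi$ maps the nonempty set

$$Y_N=\{\xi\in Y:\ |\pi(\xi)|<\eta N,\ |\xi|<\rho N\}$$

properly to the disc $D_N=\{|\lambda|<\eta N\}$. The fibers are compact analytic sets, and so are finite. Thus $\dim Y=1$, and $Y_N\to D_N$ is a finite branched covering.

We claim that the fibers of $\pi$ on all of $Y$ have bounded cardinality. Suppose that $m\ge2$ distinct points lie over some $\lambda_0$. Choose a unit vector $\ell'$ such that $\ell'\cdot\xi$ separates them, and define

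$$\Theta_N(\lambda)=\max\Big\{\prod_{i<j}|\ell'\cdot(\xi^i-\xi^j)|:\ \xi^1,\dots,\xi^m\in Y_N\cap\pi^{-1}(\lambda)\Big\}.$$

This function is continuous. Away from the branch values it is locally a maximum of finitely many moduli of holomorphic functions. It is therefore subharmonic on $D_N$.

For large $N$ we have $\Theta_N(\lambda_0)>c_0$, with $c_0>0$ independent of $N$. By the maximum principle, the component of $\{\Theta_N>c_0\}$ that contains $\lambda_0$ is not relatively compact in $D_N$. It thus has two points at distance $\eta N/2$.

Rescale by $1/N$ and use (3) to select $q+1$ nodes in this component, with $q=\lfloor N/2\rfloor$. Above each node select $m$ points that realize $\Theta_N$. This gives $n=m(q+1)\ge mN/2$ points $z_j$ of $N^{-1}Y$ in the unit ball. Above a single node, the differences $|\ell'\cdot(z_i-z_j)|$ are at most $2$, and their product is at least $c_0N^{-m^2}$.

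For each $z_j$, a Lagrange polynomial in $\ell\cdot z$ times one in $\ell'\cdot z$ equals $1$ at $z_j$ and vanishes at the other $n-1$ points. This product $Q$ has degree at most $q+m-1\le N$, and

$$\|Q\|\le C\,N^{m^2}e^{(M-1)N},\qquad M=1+\log\frac{4e(1+\sqrt d)}{\eta}.$$

Here $C$ is independent of $N$, and $M$ is also independent of $m$ and $\lambda_0$. If $m\ge2L(M)$, apply Lemma 2 with $a=0$ and isolate an index with $|c_j|\ge1/n$. The result is $1/n\le CN^{m^2}e^{-N}$, which fails for large $N$. This proves the claim.

The number of sheets of $Y_N$ is nondecreasing along $\mathcal N$ and bounded, so it is eventually a constant $m$. For large $N<N'$ in $\mathcal N$, the coverings $Y_N$ and $Y_{N'}$ have the same generic fibers over $D_N$, and hence they coincide there. Therefore $Y\cap\pi^{-1}(D_N)=Y_N$.

The elementary symmetric functions of each coordinate over the fibers are now entire functions of $\lambda$. They are $O(N^m)$ on $D_N$ for $N\in\mathcal N$, so they are polynomials. Thus $Y$ lies in an algebraic set on which $\pi$ has finite fibers. That set has dimension one and $Y$ is one of its components. Hence $Y$ is an algebraic curve.

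The compact set $\Lambda$ meets only finitely many components of $Z$, and each of them is a point or an algebraic curve. Their union contains $V$. So $\dim V\le1$ and $V\subset Z$, and Lemma 1 shows that $V$ is hypoelliptic. ∎

*Remark.* The assumptions on $f$ and $r$ were used only to make $x$ analytic. The conclusion holds for every real-analytic trajectory whose excited set has positive measure.

## V. Existence of Exciting Inputs

**Theorem 2.** *Let $\mathfrak K$ be a continuous stationary kernel for which $V$ is hypoelliptic and asymptotically linear. Given $A$, $B$ and $R,R_f>0$, there are a trigonometric polynomial $r:\mathbb R\to\mathbb R^d$ and constants $C,\delta,\Delta>0$ with the following property. For every $f$ with $\|f\|_{\mathcal H_X}\le R_f$ and every solution $x$ of (1), there is $T_0$ such that*

$$\max_{\mathbb B_R}|g|\le C\max_{s\in[t,t+\Delta]}\Big|\int_s^{s+\delta}g(x(\tau))\,d\tau\Big|\qquad(t\ge T_0,\ g\in\mathcal H_X).\tag{8}$$

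*In particular, every finite subset of $\mathbb B_R$ is PE.1.*

The functions in $\mathcal H_X$ solve a differential system that can have any order, and only their values on one curve are observed. We split each function into pieces, one for each asymptotic direction of $V$. We then construct arcs that observe the pieces separately.

### A. Decomposition Along the Asymptotes

Put $W=iV$, and let $\mathcal M$ be the linear span of the functions $e^{\xi\cdot x}$, $\xi\in W$. Write $W=W_0\cup W_1$, where $W_0$ is the finite set of isolated points and $W_1$ is the rest. Let $\mathbb C\zeta_1,\dots,\mathbb C\zeta_n$ be a minimal family of lines within bounded distance of which $W_1$ lies. The family is empty if $W_1$ is.

Choose $\ell\in\mathbb C^d$ and normalize the $\zeta_b$ so that $\ell\cdot\zeta_b=1$ for all $b$. Every point of $W_1$ has the form

$$\xi=\lambda\zeta_b+O(1),\qquad\lambda=\ell\cdot\xi.\tag{9}$$

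Thus $\lambda$ makes $W_1$ a finite branched covering of $\mathbb C$. Over large $|\lambda|$, each component of this covering follows one line, and each line is followed by some component.

By hypoellipticity, no $\zeta_b$ is a complex multiple of a real vector. Hence $\operatorname{Re}\zeta_b$ and $\operatorname{Im}\zeta_b$ span a plane $\Pi_b\subset\mathbb R^d$.

**Lemma 5.** *There are finitely many entire functions $\Phi_{bj}(x)$, $\kappa_{bj}(x,z)$ and $F_l(x)$ such that every $g\in\mathcal M$ has a representation*

$$g=\sum_bG_b+\sum_la_lF_l,\qquad G_b(x)=\sum_j\Big[\Phi_{bj}(x)h_{bj}(\zeta_b\cdot x)+\int_0^{\zeta_b\cdot x}\kappa_{bj}(x,z)h_{bj}(z)\,dz\Big],\tag{10}$$

*with $a_l\in\mathbb C$ and entire functions $h_{bj}$ of one variable. Moreover:*

*(a) For each $b$, the $\Phi_{bj}$ are linearly independent on every complex hyperplane $\zeta_b\cdot x=z$.*

*(b) Each $a_l$, and each Taylor coefficient of $h_{bj}$ at $0$, equals $Q(\partial)g(0)$ for a polynomial $Q$ independent of $g$.*

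*Proof.* The proof is given in the Appendix. ∎

### B. Probing Arcs

Let $K_1,\dots,K_n\subset\mathbb C$ be compact convex sets.

**Definition 3.** A *probe* for $z\in\partial K_b$ consists of a polynomial map $p:\mathbb C\to\mathbb C^d$ with real coefficients, a point $s_0$ with $\operatorname{Im}s_0>0$, and paths $\Gamma_1,\dots,\Gamma_n$ from $-1$ to $1$ that avoid $s_0$. With $\nu_c$ the winding number of $[-1,1]-\Gamma_c$ about $s_0$, we require:

(i) $\zeta_c\cdot p(\Gamma_c)\subset\operatorname{int}K_c$ for every $c$;

(ii) $\nu_b=1$ and $\zeta_b\cdot p(s_0)=z$;

(iii) for $c\ne b$, either $\nu_c=0$ or $\zeta_c\cdot p(s_0)\in\operatorname{int}K_c$.

**Lemma 6.** *For each $R>0$ there are compact convex sets $K_b$ with $\zeta_b\cdot\mathbb B_{2R}\subset\operatorname{int}K_b$ such that every point of every $\partial K_b$ has a probe.*

*Proof.* By scaling, we may take $R=1/4$ and replace $[-1,1]$ by any symmetric interval.

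*The sets.* If $\xi=u+iv\in\mathbb C\zeta_b\setminus\{0\}$, then $u,v$ form a basis of $\Pi_b$. Let $v^\perp$ be the component of $v$ orthogonal to $u$, and let $S_b=\{\xi\in\mathbb C\zeta_b:|u|=1\}$. For parameters $\alpha,\epsilon>0$, to be chosen in that order, define

$$\psi(\xi)=\alpha\frac{|v|^2}{|u|}-|v^\perp|,\qquad H(\xi)=|u|+\epsilon\psi(\xi),$$

$$K_b=\{z\in\mathbb C:\ \operatorname{Re}(\lambda z)\le H(\lambda\zeta_b)\text{ for all }\lambda\ne0\}.$$

At $\epsilon=0$ this is the solid ellipse $K_b^0=\zeta_b\cdot\mathbb B_1$. The function $\lambda\mapsto H(\lambda\zeta_b)$ is positively homogeneous, and on the unit circle it is a $C^2$-small perturbation of a Euclidean norm. It is therefore convex for small $\epsilon$. It is then the support function of $K_b$, and its gradients make up $\partial K_b$.

*The directions.* Fix $b$. There are only finitely many $\xi'=u'+iv'\in\bigcup_cS_c$ with $u'\in\Pi_b$ and $v'\notin\Pi_b$, since distinct planes share at most a line. Choose a real vector $m_b\perp\Pi_b$ with $|v'\cdot m_b|>2|v'|$ for all of them. If there are none, take $m_b=0$. For $\xi\in S_b$ put

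$$\tau=\frac{v^\perp}{|v^\perp|}+m_b.$$

Then $\tau\perp u$ and $v\cdot\tau=|v^\perp|$. If $\xi'=u+iv'\in S_c$ has the same real part as $\xi$, then

$$|v'\cdot\tau|\ge|v'^\perp|>0.\tag{11}$$

Indeed, equality holds when $\Pi_c=\Pi_b$, and otherwise (11) follows from the choice of $m_b$. Next define

$$\mathsf y=\nabla_u\psi(\xi)+i(\tau-2\alpha v),\qquad\chi=u+\epsilon\mathsf y.$$

For $\xi''\in\mathbb C\zeta_b$ we have $\operatorname{Re}(\xi''\cdot\chi)=dH_\xi(\xi'')$. Hence $\zeta_b\cdot\chi$ traces all of $\partial K_b$ as $\xi$ runs over $S_b$. Euler's identity also gives $\operatorname{Re}(\xi\cdot\mathsf y)=\psi(\xi)$.

*The paths.* Consider the parabola

$$p_\xi(t)=u+\tau t-|\tau|^2u\,t^2,\qquad t\in J=[-t_0,t_0],\quad t_0=\frac1{2|\tau|}.$$

The number $|\tau|$ is constant on $S_b$. Since $|p_\xi(t)|^2=1-|\tau|^2t^2+|\tau|^4t^4$, the arc lies in the open unit ball except at $t=0$.

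If $u\notin\Pi_c$, then $\zeta_c\cdot u\in\operatorname{int}K_c^0$, and we take $\Gamma_c=J$. If $u\in\Pi_c$, let $\xi'=u+iv'\in S_c$. It defines the supporting line of $K_c^0$ at $\zeta_c\cdot u$, and

$$\frac{d}{ds}\operatorname{Re}\big(\xi'\cdot p_\xi(is)\big)\Big|_{s=0}=-v'\cdot\tau\ne0.$$

In this case let $\Gamma_c$ be the path $t+i\varsigma(t_0^2-t^2)$, $t\in J$, where $\varsigma$ is small and has the sign of $v'\cdot\tau$. Then $\zeta_c\cdot p_\xi(\Gamma_c)\subset\operatorname{int}K_c^0$. Call $c$ *upper* if $\varsigma>0$. The index $b$ is upper.

The paths chosen at one point of $S_b$ retain this inclusion for all $\xi$ in a compact neighborhood $U$ of that point. After shrinking $U$, we also have $v'\cdot\tau>0$ whenever $c$ is upper, $\xi\in U$, and $\xi'\in S_c$ has the same real part as $\xi$. Cover each $S_b$ by finitely many such neighborhoods.

*The probes.* For $\xi\in U$ set

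$$p(t)=p_\xi(t)-2\alpha vt+\epsilon\nabla_u\psi(\xi)-\epsilon^2|\tau|^2u,\qquad s_0=i\epsilon.$$

Then $p(s_0)=\chi$. Fix $\alpha>0$ so small that (i) holds at $\epsilon=0$, for all $b$ and $\xi$. It continues to hold for small $\epsilon>0$, and so does $\zeta_c\cdot\mathbb B_{1/2}\subset\operatorname{int}K_c$. For small $\epsilon$ we also have $\nu_c=1$ for upper indices and $\nu_c=0$ for the others. This gives (ii).

For (iii), let $c\ne b$ be upper and let $\xi'=u'+iv'\in S_c$. Then

$$\operatorname{Re}(\xi'\cdot\chi)-H(\xi')=(u\cdot u'-1)+\epsilon\big[\operatorname{Re}(\xi'\cdot\mathsf y)-\psi(\xi')\big].\tag{12}$$

The first term is negative unless $u'=u$. When $u'=u$, the bracket equals

$$\psi(\xi)-\psi(\xi')-(v'-v)\cdot(\tau-2\alpha v)=-\alpha|v'-v|^2+|v'^\perp|-v'\cdot\tau.$$

This is negative by (11), because $v'\cdot\tau>0$ and $\xi'\ne\xi$. By compactness of $U\times S_c$, expression (12) is negative everywhere for all small $\epsilon>0$. Hence $\zeta_c\cdot\chi\in\operatorname{int}K_c$. ∎

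### C. A Closed Curve That Observes a Ball

**Lemma 7.** *For each $R>0$ there are a real trigonometric polynomial curve $\gamma$ of some period $T$, and constants $C,\delta,\epsilon_0>0$, with the following property. Let $\tilde\gamma$ be holomorphic near $\{|t|\le T\}$, real for real $t$, and within $\epsilon_0$ of $\gamma$ on this disc. Then every $g\in\mathcal H_X$ satisfies*

$$\max_{\mathbb B_R}|g|\le C[g],\qquad [g]:=\max_{0\le s\le T-\delta}\Big|\int_s^{s+\delta}g(\tilde\gamma(t))\,dt\Big|.\tag{13}$$

*Proof.* By (K2) it suffices to treat $g\in\mathcal M$. Take the sets $K_b$ of Lemma 6. For $0<\theta\le1$ define

$$\|g\|_\theta=\max\Big\{\max_{b,j}\max_{\theta K_b}|h_{bj}|,\ \max_l|a_l|\Big\}.$$

By (10) and convexity, $|G_c(x)|\le C\|g\|_\theta$ when $x$ lies in a fixed bounded set and $\zeta_c\cdot x\in\theta K_c$.

Say that $\tilde\gamma$ *follows* a polynomial map $p$ if some real translate $\tilde p=\tilde\gamma(t_p+\cdot)$, with $t_p+[-1,1]\subset[0,T]$, is sufficiently close to $p$ on a sufficiently large disc about $0$. We list finitely many maps to be followed, each with its disc and tolerance. The curve $\gamma$ is constructed at the end, and none of the preceding constants depends on it.

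*Step 1: one probe.* Let $\tilde\gamma$ follow a probe $p$ for $z\in\partial K_b$. For $s$ in a small disc $D$ about $s_0$, Cauchy's formula gives

$$\frac1{2\pi i}\int_{-1}^1\frac{G_c(\tilde p(t))}{t-s}\,dt=\nu_c\,G_c(\tilde p(s))+\frac1{2\pi i}\int_{\Gamma_c}\frac{G_c(\tilde p(t))}{t-s}\,dt.$$

Sum over $c$. By (i) and (iii), there is $\theta<1$ such that every term on the right, other than $G_b(\tilde p(s))$, is bounded by $C\|g\|_\theta$. The terms $a_lF_l$ obey the same bound. Thus

$$|G_b(\tilde p(s))|\le\Big|\int_{-1}^1\frac{g(\tilde p(t))}{t-s}\,dt\Big|+C\|g\|_\theta.$$

Every $\Gamma_c$ starts at $-1$. So for small $\delta$, after increasing $\theta$ if necessary, we have $|g\circ\tilde p|\le C\|g\|_\theta$ on $[-1,-1+\delta]$. An interval $[-1,t]$ with $t\le1$ consists of an initial piece shorter than $\delta$ and at most $2/\delta$ intervals of length $\delta$. Therefore $|\int_{-1}^tg\circ\tilde p|\le C\|g\|_\theta+(2/\delta)[g]$. Integration by parts now yields

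$$|G_b(\tilde p(s))|\le C\big([g]+\|g\|_\theta\big),\qquad s\in D.\tag{14}$$

*Step 2: recovering the $h_{bj}$.* By Lemma 5(a), there are points $\chi_k$ arbitrarily near $p(s_0)$, with $\zeta_b\cdot\chi_k=z$, such that the square matrix $(\Phi_{bj}(\chi_k))$ is invertible. Since $s_0\notin\mathbb R$, adding small real affine functions of $t$ to $p$ produces probes $p_k$ with $p_k(s_0)=\chi_k$. Let $\tilde\gamma$ follow all of them.

Each $\zeta_b\cdot p_k$ is nonconstant, by (i) and (ii). For every $z'$ in a fixed neighborhood of $z$, Rouché's theorem supplies $s_k$ near $s_0$ with $\zeta_b\cdot\tilde p_k(s_k)=z'$. The matrix $(\Phi_{bj}(\tilde p_k(s_k)))$ has a uniformly bounded inverse. From (10) and (14),

$$\max_j|h_{bj}(z')|\le C\Big([g]+\|g\|_\theta+\max_j\int_0^1|h_{bj}(tz')|\,dt\Big).$$

Finitely many such neighborhoods cover all the $\partial K_b$. Fix common values $\delta\le1$ and $\theta<1$ for them. For $z'\in\partial K_b$ and $\theta\le\theta'<1$, the last integral is at most $\|g\|_{\theta'}+(1-\theta')\|g\|_1$. We apply the maximum principle and take $\theta'$ near $1$ to absorb the last term. The result is

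$$\|g\|_1\le C_1\big([g]+\|g\|_{\theta'}\big).\tag{15}$$

If there are no lines $\zeta_b$, this inequality is trivial.

*Step 3: removing the lower-order term.* For every $\varepsilon>0$ there is $C_\varepsilon$ such that

$$\|g\|_{\theta'}\le\varepsilon\|g\|_1+C_\varepsilon\max_{\mathbb B_R}|g|.\tag{16}$$

Otherwise there are $g_k$ with $\|g_k\|_{\theta'}=1$, $\|g_k\|_1\le1/\varepsilon$ and $\max_{\mathbb B_R}|g_k|\to0$. By (10), they are uniformly bounded on a complex neighborhood of $\mathbb B_{2R}$. Montel's theorem shows that each of their derivatives at $0$ tends to zero. By Lemma 5(b), so do the $a_l$ and the Taylor coefficients of the $h_{bj}$. A second use of Montel's theorem gives $\|g_k\|_{\theta'}\to0$, a contradiction.

From (15) and (16) we obtain $\|g\|_1\le C_2([g]+\max_{\mathbb B_R}|g|)$. Cauchy's inequalities give $|\nabla g|\le C_3\|g\|_1$ on $\mathbb B_{2R}$. Choose $\eta\le R$ with $4\eta C_2C_3\le1$, and a finite $\eta$-net $\{y_i\}$ in $\mathbb B_R$. Require $\tilde\gamma$ also to follow each constant map $y_i$, with tolerance $\eta$. Then

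$$\max_{\mathbb B_R}|g|\le\delta^{-1}[g]+2\eta C_3\|g\|_1\le\big(\delta^{-1}+\tfrac12\big)[g]+\tfrac12\max_{\mathbb B_R}|g|,$$

which proves (13).

*Step 4: the curve.* Translate the finitely many closed discs along the real axis so that they are disjoint and lie in a strip $0<\operatorname{Re}t<T$. Their images under $t\mapsto e^{2\pi it/T}$ are disjoint closed Jordan domains. By Runge's theorem, a polynomial $\gamma_0$ in $e^{2\pi it/T}$ approximates all the listed maps on their discs as closely as desired. The discs are symmetric and the maps are real, so the same holds for $\gamma(t)=\frac12\big(\gamma_0(t)+\overline{\gamma_0(\bar t)}\big)$. Every $\tilde\gamma$ near enough to $\gamma$ follows all the listed maps. ∎

### D. Proof of Theorem 2

For a periodic curve $\gamma$ and a speed $\omega>0$, set $r(t)=\omega\dot\gamma(\omega t)-A\gamma(\omega t)$. The offset $y(t)=x(t)-\gamma(\omega t)$ satisfies

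$$\dot y=Ay+Bf(\gamma(\omega t)+y).$$

Since $A$ is Hurwitz and $|f|\le\bar kR_f$ on $\mathbb R^d$, we eventually have $|y(t)|\le R_0$. The constant $R_0$ depends only on $A$, $B$ and $\bar kR_f$. Take $\gamma$ from Lemma 7 for the radius $R+R_0$.

Let $t_k=kT/\omega$ be large, and put $y_k(s)=y(t_k+s/\omega)$. Then

$$y_k'=\omega^{-1}\big(Ay_k+Bf(\gamma(s)+y_k)\big).$$

By (K2), the expression in parentheses is entire in $(s,y_k)$. On $|s|\le2T$, $|y_k|\le R_0+\epsilon_0$ it is bounded by a constant $M_0$ independent of $f$. Choose $\omega>2TM_0/\epsilon_0$. Then $y_k$ extends holomorphically to $|s|<2T$ and stays within $\epsilon_0$ of $y(t_k)$.

Lemma 7 therefore applies to the curve $\tilde\gamma(s)=x(t_k+s/\omega)-y(t_k)$ and the function $g(\cdot+y(t_k))$. It gives

$$\max_{\mathbb B_R}|g|\le C\omega\max_{s\in[t_k,t_{k+1}]}\Big|\int_s^{s+\delta/\omega}g(x(\tau))\,d\tau\Big|.$$

Every interval of length $\Delta=2T/\omega$ contains some $[t_k,t_{k+1}]$, so (8) follows after renaming the constants. The last assertion follows from (5). ∎

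**Corollary 1.** *Under the hypotheses of Theorem 2 and with its input, every solution of (4) satisfies*

$$\max_{y\in\mathbb B_R}|f(y)-\hat f(t,y)|\le C'\max_{\tau\in[t,t+\Delta+\delta]}|\tilde x(\tau)|\qquad(t\ge T_0),$$

*where $C'$ is independent of the initial errors. In particular, $\hat f(t,\cdot)\to f$ uniformly on $\mathbb B_R$.*

*Proof.* We follow the computation in [1, Theorem 2]. Denote the maximum on the right by $\varepsilon$. For $s\in[t,t+\Delta]$, the first equation in (4) gives $|\int_s^{s+\delta}\tilde f(\tau,x(\tau))\,d\tau|\le C\varepsilon$. The second gives $\|\tilde f(\tau)-\tilde f(t)\|_{\mathcal H_X}\le C\varepsilon$ throughout the window. Now apply (8) with $g=\tilde f(t)$, and use $\tilde x\to0$. ∎

## VI. Choice of Kernel and Examples

### A. Radial Kernels

**Corollary 2.** *Let $\mathfrak K$ be a nonconstant continuous radial kernel on $\mathbb R^d$, $d\ge2$. Some plant (1) with $f\in\mathcal H_X$ and real-analytic $r$ has a trajectory whose excited set has positive measure if and only if $d=2$ and*

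$$\mathfrak K(x,y)=\sum_{j=1}^ma_jJ_0(\lambda_j|x-y|),\qquad a_j>0,\ \lambda_j\ge0,\ m<\infty.$$

*Proof.* The spectrum is a union of spheres about the origin, at least one of them of positive radius. Such a sphere has Zariski closure of dimension $d-1$, and infinitely many concentric circles are Zariski dense in $\mathbb C^2$. Theorem 1 therefore gives necessity.

Conversely, on the conic $\xi_1^2+\xi_2^2=\lambda_j^2$ we have $|\operatorname{Re}\xi|^2-|\operatorname{Im}\xi|^2=\lambda_j^2$ and $\min_\pm|\xi_1\pm i\xi_2|\le\lambda_j$. So $V$ is hypoelliptic and asymptotically linear, and Theorem 2 applies. ∎

*Remark.* For Gaussian and Matérn kernels, $\Lambda=\mathbb R^d$, and a direct argument gives more. If $y$ is excited, (K1) shows that the point mass at $y$ is the image of $w_y(t)\,dt$ under $x$. The trajectory must then spend positive time exactly at $y$. Thus a trajectory with nonvanishing velocity excites no point. This includes the oscillator simulated in [1], so the convergence observed there is not a consequence of partial PE.

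### B. An Autonomous Example

Take $d=2$, $\mathfrak K=J_0(|x-y|)$ and $r=0$. With $\varphi$ the polar angle, let

$$A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad f(x)=\frac{J_1(|x|)}{J_1(1)}\sin\varphi.$$

Then $f\in\mathcal H_X$, and $x(t)=(\cos t,-\sin t)$ solves (1). Each $g\in\mathcal H_X$ has an expansion $\sum_kc_kJ_{|k|}(|x|)e^{ik\varphi}$. Also $|J_k(s)/J_k(1)|\le Cs^k$ for $k\ge0$ and $0\le s\le1$. By Parseval's identity, every point of the open unit disc is excited, although the trajectory visits none of them.

Now place the same circle in the plane $x_3=0$ of $\mathbb R^3$, and multiply the kernel by $e^{-(x_3-y_3)^2}$. The flat disc is still excited, and the spectrum is a cylinder. Hence "positive measure" cannot be replaced by "nonempty" in Theorem 1.

### C. Strictly Positive Definite Kernels in Every Dimension

Let $\sigma$ be arc length on the real points of the curve

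$$V_d=\{\xi\in\mathbb C^d:\ \xi_j^2+j\,\xi_1^2=1,\ \ j=2,\dots,d\}.$$

The square roots $\sqrt{1-j\xi_1^2}$ have distinct branch points, so $V_d$ is irreducible and $V=V_d$. Since $\xi_j=\pm i\sqrt j\,\xi_1+O(1)$, Theorem 2 and Corollary 1 apply.

The kernel is strictly positive definite. To see this, suppose that $\sum c_ke^{i\xi\cdot y_k}$ vanishes on $\Lambda$, with distinct $y_k$. It then vanishes on $V_d$. The curve is invariant under changing the sign of any coordinate, so it lies in no affine hyperplane. Hence the exponents have nonconstant differences.

Such exponentials are linearly independent over the rational functions on $V_d$, by a classical argument. Divide a shortest relation by one of its terms and differentiate. Minimality then forces the exponential of a nonconstant rational function to be rational, which is impossible at a pole. Thus all $c_k$ vanish.

## VII. Conclusions

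For stationary kernels and analytic trajectories, partial PE at a set of points of positive measure forces the spectrum onto a hypoelliptic algebraic set of dimension at most one. Among kernels whose set $V$ is asymptotically linear, hypoellipticity is both necessary and sufficient for such excitation by a suitable input. In that case finitely many spectral lines in the input give uniform convergence of the function estimate on a prescribed ball.

The converse has two limitations. It does not cover hypoelliptic curves that have a branch without an asymptote, such as $\xi_1^4+\xi_2^2=1$. It also uses an input in every state equation, and for $r=0$ we have given only an example. Neither limitation affects Theorem 1.

## References

[1] J. Guo, S. T. Paruchuri, and A. J. Kurdila, "Partial persistence of excitation in RKHS embedded adaptive estimation," arXiv:2002.07963, 2020.

[2] P. Bobade, S. Majumdar, S. Pereira, A. J. Kurdila, and J. B. Ferris, "Adaptive estimation for nonlinear systems using reproducing kernel Hilbert spaces," *Adv. Comput. Math.*, vol. 45, 2019.

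[3] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, 1977.

[4] S. Boyd and S. Sastry, "On parameter convergence in adaptive control," *Systems Control Lett.*, vol. 3, 1983.

[5] A. J. Kurdila, F. J. Narcowich, and J. D. Ward, "Persistency of excitation in identification using radial basis function approximants," *SIAM J. Control Optim.*, vol. 33, 1995.

[6] S. T. Paruchuri, J. Guo, and A. J. Kurdila, "Sufficient conditions for parameter convergence over embedded manifolds using kernel techniques," arXiv:2009.02866, 2020.

[7] A. J. Kurdila, J. Guo, S. T. Paruchuri, and P. Bobade, "Persistence of excitation in reproducing kernel Hilbert spaces, positive limit sets, and smooth manifolds," arXiv:1909.12274, 2019.

[8] N. Powell *et al.*, "Kernel methods for regression in continuous time over subsets and manifolds," arXiv:2209.03804, 2022.

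[9] J. E. Thomson, "Approximation in the mean by polynomials," *Ann. of Math.*, vol. 133, 1991.

[10] W. K. Hayman and B. Korenblum, "Representation and uniqueness theorems for polyharmonic functions," *J. Anal. Math.*, vol. 60, 1993.

[11] H. Hedenmalm and A. Montes-Rodríguez, "Heisenberg uniqueness pairs and the Klein–Gordon equation," *Ann. of Math.*, vol. 173, 2011.

[12] B. H. Haak, P. Jaming, M. Wang, and Y. Wang, "Curved Ingham inequalities for dispersive trigonometric sums," arXiv:2603.15193, 2026.

[13] E. Bombieri, "Algebraic values of meromorphic maps," *Invent. Math.*, vol. 10, 1970.

[14] B. Shiffman, "On the removal of singularities of analytic sets," *Michigan Math. J.*, vol. 15, 1968.

[15] H. Yamaguchi, "Sur une uniformité des surfaces constantes d'une fonction entière de deux variables complexes," *J. Math. Kyoto Univ.*, vol. 13, 1973.

[16] W. Rudin, "A geometric criterion for algebraic varieties," *J. Math. Mech.*, vol. 17, 1968.

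[17] I. N. Vekua, *New Methods for Solving Elliptic Equations*. North-Holland, 1967.

[18] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2004.

[19] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[20] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[21] M. Klimek, *Pluripotential Theory*. Oxford University Press, 1991.

## Appendix

### A. Proof of Lemma 5

*Isolated points.* For $\xi\in W_0$, choose a polynomial $Q_\xi$ that equals $1$ at $\xi$ and vanishes on the rest of $W$. The coefficient of $e^{\xi\cdot x}$ in $g$ is $Q_\xi(\partial)g(0)$. We place these terms among the $a_lF_l$ and subtract them, which preserves the form required in (b). So assume that

$$g=\sum_p\alpha_pe^{\xi^p\cdot x},\qquad\xi^p\in W_1.$$

*Reduction to one variable.* By (9), the symmetric functions of each coordinate over the fibers of $\lambda$ are polynomials. The ring of polynomial functions on $W_1$ is therefore a finitely generated $\mathbb C[\lambda]$-module. It is torsion free, and hence free. Its rank $m$ is the number of sheets. Let $Q_1,\dots,Q_m$ be a basis.

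In this basis, multiplication by $\xi\cdot x$ is a matrix that is polynomial in $(\lambda,x)$. Applying its exponential to the coordinates of $1$ gives entire functions $e_i$ with

$$e^{\xi\cdot x}=\sum_iQ_i(\xi)\,e_i(\ell\cdot\xi,x),\qquad\xi\in W_1.\tag{17}$$

For large $|\lambda|$, the fiber has $m$ distinct points $\xi_k(\lambda)$. The matrix $(Q_i(\xi_k))$ is invertible, since polynomials interpolate arbitrary data on a finite set. Thus $e_i=\sum_k\beta_{ik}(\lambda)e^{\xi_k(\lambda)\cdot x}$, where the $\beta_{ik}$ are algebraic and so grow at most polynomially. Grouping the sheets according to (9) gives

$$e_i=\sum_be^{\lambda\zeta_b\cdot x}e_{ib},\qquad e_{ib}(\lambda,x)=\sum_{k:\ \xi_k\text{ follows }\zeta_b}\beta_{ik}(\lambda)\,e^{(\xi_k(\lambda)-\lambda\zeta_b)\cdot x}.$$

Continuation around infinity permutes the sheets within each group, so $e_{ib}$ is single valued. By (9), it has at most a pole at $\lambda=\infty$, of order bounded independently of $x$. It is invariant under $x\mapsto x+t\ell$, $t\in\mathbb C$, because $(\xi_k-\lambda\zeta_b)\cdot\ell=0$.

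*Choice of basis.* Let $\mathcal O$ be the ring of germs holomorphic at $\lambda=\infty$, which is a principal ideal domain. Let $\mathcal S_b$ be the span of $e_{1b},\dots,e_{mb}$ over its fraction field. Let $\mathcal S_b^0$ be the $\mathcal O$-module of those elements that are holomorphic at infinity for every $x$.

Evaluation at finitely many points $x$ is injective on $\mathcal S_b$, and it embeds $\mathcal S_b^0$ in a free $\mathcal O$-module of finite rank. Hence $\mathcal S_b^0$ has a finite basis

$$\Psi_{bj}(\lambda,x)=\sum_{k\ge0}\Psi_{bjk}(x)\lambda^{-k},$$

and this basis spans $\mathcal S_b$ over the fraction field. Put $\Phi_{bj}=\Psi_{bj0}$.

If $\sum_jc_j\Phi_{bj}=0$ with constants $c_j$, then $\lambda\sum_jc_j\Psi_{bj}\in\mathcal S_b^0$. So each $\lambda c_j$ lies in $\mathcal O$, and $c_j=0$. The $\Phi_{bj}$ are thus linearly independent. They are constant in the direction $\ell$, and $\zeta_b\cdot\ell=1$. This proves (a).

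*The representation.* For large $|\lambda|$ define

$$\phi_i(\lambda)=\sum_p\frac{\alpha_pQ_i(\xi^p)}{\lambda-\ell\cdot\xi^p}=\sum_{k\ge0}\frac{Q_i(\partial)(\ell\cdot\partial)^kg(0)}{\lambda^{k+1}}.$$

By (17) and Cauchy's formula on a large circle,

$$g(x)=\frac1{2\pi i}\oint\sum_ie_i(\lambda,x)\phi_i(\lambda)\,d\lambda=\sum_{b,j}\frac1{2\pi i}\oint e^{\lambda\zeta_b\cdot x}\,\Psi_{bj}(\lambda,x)\,\phi_{bj}(\lambda)\,d\lambda.$$

Each $\phi_{bj}$ is a combination of the $\phi_i$ whose coefficients are meromorphic at infinity and independent of $g$. Therefore $\phi_{bj}=\sum_{k\ge-k_1}a_{bjk}\lambda^{-k-1}$ for a fixed $k_1$, and each $a_{bjk}$ has the form stated in (b).

The finitely many terms with $k<0$ are multiples of fixed entire functions of $x$, and we place them among the $a_lF_l$. For the remaining terms set

$$h_{bj}(z)=\sum_{k\ge0}a_{bjk}\frac{z^k}{k!},\qquad \kappa_{bj}(x,z)=\sum_{k\ge1}\Psi_{bjk}(x)\frac{(\zeta_b\cdot x-z)^{k-1}}{(k-1)!}.$$

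Both are entire, since the Laurent coefficients grow at most geometrically, locally uniformly in $x$. Finally, the residue of $e^{\lambda z}\lambda^{-k-k'-1}$ at $0$ is $z^{k+k'}/(k+k')!$, which is the $k'$-fold integral of $z^k/k!$ from $0$. Termwise integration gives (10). ∎
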